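\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage[algoruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\offdiag}{offdiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ones}{{\bf 1}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\be}{{\bm e}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\epsm}{\epsilon_{\rm M}}

\title{Component-wise accurate square root of an M-matrix with triplet at a cost independent of its spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the computation of the principal square root of a possibly singular M-matrix $A$ with a small relative error in every entry. The fixed-point iterations recently proposed for this task converge linearly, at a rate that tends to 1 when a nonzero eigenvalue of $A$ approaches 0. We prove that, if $A$ is $n\times n$ and is given by a triplet representation, then a component-wise relative error $\epsilon$ can be reached with $O(n^3\log(n/\epsilon))$ cancellation-free operations on real numbers, including scalar square roots, whatever the entries and the eigenvalues of $A$. The algorithm is built on a quadratically convergent iteration on nonnegative matrices, for which we give an explicit component-wise error bound valid for every M-matrix with property C. In the absence of underflow and overflow, the rounding errors of both methods are bounded in terms of $n$, the number of steps and the machine precision only.
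\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the cost of computing all the entries of the principal square root $A^{1/2}$ of an M-matrix $A$, including the tiniest ones, to high relative accuracy. The singular case is of particular interest, since square roots of graph Laplacians describe nonlocal diffusion on networks \cite{benzi}.

Up to a positive factor, an M-matrix has the form $A=I-N$ with $N\ge0$ and $\rho(N)\le1$. It has \emph{property C} if 0 is not a defective eigenvalue. This is exactly the condition under which $A$ has an M-matrix square root, and then $A^{1/2}=I-G$, where $G\ge0$ solves $X^2-2X+N=0$ \cite{as82}.

Bini, Iannazzo, Meini and Meng \cite{fp} study the natural iteration $X_{m+1}=\frac12(X_m^2+N)$ and the U-based iteration
\begin{equation}\label{eq:ub}
X_{m+1}=(2I-X_m)^{-1}N.
\end{equation}
They assume that 1 is a simple eigenvalue of $N$ with an eigenvector $\bu>0$, and prove that $\limsup_m\|X_m-G\|^{1/m}\le\sigma<1$ if $X_0\ge0$ and $X_0\bu=\bu$ \cite[Theorems 2 and 3]{fp}. In terms of the eigenvalues $1=\lambda_1>|\lambda_2|\ge\cdots\ge|\lambda_n|$ of $G$, their best rate is $\sigma=\max_{j\ge2}|\lambda_2/(2-\lambda_j)|$. It holds for \eqref{eq:ub}, for instance with $X_0=I$, when $A$ also has a positive left null vector. These estimates are asymptotic and norm-wise, and $\sigma$ can be arbitrarily close to 1.

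In \cite{uno} the same authors give cancellation-free versions of Cyclic Reduction (CR) and of the Newton iteration, based on triplet representations; see also the toolbox \cite{toolbox}. For singular $A$ the convergence is linear with rate $\frac12$. A shift makes it quadratic for irreducible $A$ but, as noted in \cite{fp}, this retains component-wise accuracy only in part and needs a column without zeros. Bini and Meini \cite{defect} obtain norm-wise quadratic convergence for null recurrent quadratic equations by starting a doubling algorithm from a stochastic matrix; their method works on a residual with entries of both signs. The convergence estimates of all these methods depend on the spectrum.

Here we improve the convergence theorems of \cite{fp} in two stages. First, we show that the iterate $X_{2^k}$ of \eqref{eq:ub}, with $X_0=I$, is reached in $k$ steps by an iteration on nonnegative matrices, which is cancellation-free when $A$ has a triplet representation. We prove that
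\[
|X_m-G|\le\frac{32}{\exp\bigl(m/(4\sqrt\kappa)\bigr)-1}\,G,\qquad \kappa=1+\sum_{\alpha\ne0}\frac1{|\alpha|},
\]
entry by entry and for all $m\ge1$, where $\alpha$ runs over the eigenvalues of $A$ with multiplicity. The only hypothesis for this bound is property C. Thus linear convergence in norm is replaced by quadratic convergence of the component-wise relative error, with constants that do not involve the smallest entry of $G$.

Second, we remove the dependence on the spectrum. For any $n\times n$ M-matrix given by a triplet, we reduce the problem to square roots of matrices whose sizes add up to $O(n)$ and for which $\kappa$ is polynomial in $n/\epsilon$. This gives component-wise relative error $\epsilon$ in $O(n^3\log(n/\epsilon))$ cancellation-free operations (Theorem~\ref{th:main}). To our knowledge, no bound independent of the entries of $A$ was available for this problem. We also bound the rounding errors accumulated over the whole computation. The bound for the second algorithm depends only on $n$, $\epsilon$ and the machine precision, whereas the estimate in \cite[Section 6]{fp} grows without limit as the convergence rate approaches 1.

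Several ingredients are borrowed. The recurrences of the first stage are a special case of the logarithmic reduction of Latouche and Ramaswami \cite{lr}, whose accurate implementation is studied in \cite{ye,gu}. The way we terminate them amounts to the double Newton step of Guo and Lancaster \cite{gl}. Links between such iterations and quadrature rules appear in \cite{pcr}, and estimating a quadrature error by shifting the contour is classical \cite{tw}; our addition is the component-wise estimate on the shifted contour. The second stage uses the separation of time scales familiar from Markov chains \cite{meyer}, together with a variant of the pivoting of Pe\~na \cite{pena}. A splitting into scales is used in \cite[Appendix F]{cohen} to reduce the condition number of Laplacian linear systems, with norm-wise guarantees.

Section~\ref{sec:prel} collects the facts on M-matrices that we need, and Section~\ref{sec:red} reduces the problem to an integral of the resolvent of a Laplacian. Section~\ref{sec:dbl} analyzes the quadratically convergent iteration. Section~\ref{sec:win} presents the algorithm whose cost is independent of the spectrum. Rounding errors are treated in Section~\ref{sec:round}, an example is worked out in Section~\ref{sec:ex}, and Section~\ref{sec:concl} contains some final comments.

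\section{Preliminaries}\label{sec:prel}
Inequalities and moduli of matrices are meant entry-wise, and $\ones$ is the vector of all ones. The matrix $\offdiag(X)$ is obtained from $X$ by setting its diagonal to zero, and $X\preceq Y$ stands for $\offdiag(X)\le\offdiag(Y)$. For $X,Y\ge0$ we write $X\approx_\delta Y$, and say that $X$ approximates $Y$ \emph{within} $\delta$, if $e^{-\delta}Y\le X\le e^{\delta}Y$. The values of $\delta$ add up in products and do not increase in sums.

If the M-matrix $A$ has property C, then $A^{1/2}$ is an M-matrix and a polynomial in $A$. It has the same kernel and range as $A$, and its nonzero eigenvalues have positive real part \cite{as82,uno}. A \emph{triplet representation} of $A$ is a triple $(-\offdiag(A),\bu,\bv)$ with $\bu>0$ and $A\bu=\bv\ge0$.

We count arithmetic operations, comparisons and square roots of real numbers at unit cost. A computation is called \emph{cancellation-free} if its only true subtractions are of the kind $x-y$ with $0\le y\le x/2$. These amplify relative errors by at most 3, and they also occur in the initialization of the algorithms of \cite{uno}.

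\subsection{Component-wise properties of the inverse of an M-matrix}
Let $M$ be an $n\times n$ M-matrix with $M\ones\ge0$. We call \emph{data} of $M$ the entries of $-\offdiag(M)$ and of $M\ones$. By the all minors matrix tree theorem \cite{chaiken}, $\det M$ and the entries of $\adj M$ are homogeneous polynomials in the data, with nonnegative coefficients, of degree $n$ and $n-1$, respectively. We use the following standard consequences; for (a) see also \cite{axy1}.

\begin{lemma}\label{lem:inv}
\begin{itemize}
\item[(a)] If $M$ is as above and nonsingular, and the data of $M'$ approximate those of $M$ within $\delta$, then $(M')^{-1}\approx_{2n\delta}M^{-1}$.
\item[(b)] For any M-matrix $A$, the entries of $\adj(sI+A)$ are polynomials in $s$ with nonnegative coefficients.
\item[(c)] For any nonsingular M-matrix $M$ and $s\ge0$,
\[
\exp(-s\tr M^{-1})\,M^{-1}\le(sI+M)^{-1}\le M^{-1}.
\]
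\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $M^{-1}=\adj M/\det M$. Part (b) is clear if $A\ones\ge0$, since $s$ is just added to the row sums. In general, for $\eta>0$, the similarity given by $\diag((A+\eta I)^{-1}\ones)$ turns $A+\eta I$ into a matrix with positive row sums, and we let $\eta\to0$. The upper bound in (c) holds since the difference is $sM^{-1}(sI+M)^{-1}\ge0$. The lower bound follows from $\adj(sI+M)\ge\adj M$ and $\frac{d}{ds}\log\det(sI+M)=\tr(sI+M)^{-1}\le\tr M^{-1}$.
\end{proof}

The GTH-like algorithm \cite{axy2} is Gaussian elimination in which only the data are updated, and each pivot is recovered from them as a sum. For nonsingular $M$, it solves $MX=Y$, with $Y\ge0$ of size $n\times n$, in $O(n^3)$ cancellation-free operations.

\section{Reduction to an integral of the resolvent}\label{sec:red}
We call \emph{Laplacian} an M-matrix $L$ with $L\ones=0$, and we set $W(L)=-\offdiag(L^{1/2})$. Any Laplacian has property C, since $I-L/\chi$ is stochastic, and hence power bounded, for large $\chi$.

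If $A$ has the triplet $(-\offdiag(A),\bu,\bv)$ and $D=\diag(\bu)$, then
\begin{equation}\label{eq:embed}
L=\begin{bmatrix}D^{-1}AD&-D^{-1}\bv\\0&0\end{bmatrix}
\quad\hbox{has}\quad
L^{1/2}=\begin{bmatrix}D^{-1}A^{1/2}D&-D^{-1}A^{1/2}\bu\\0&0\end{bmatrix}.
\end{equation}
In fact, $L$ is a Laplacian, the diagonal blocks of $L^{1/2}$ are the square roots of those of $L$ \cite[Theorem 1.13]{higham}, and $L^{1/2}\ones=0$. Therefore $W(L)$ provides a triplet of $A^{1/2}$. The diagonal of $A^{1/2}$ is recovered from this triplet by sums of nonnegative terms, with no increase of the relative error. So, in designing algorithms, it is enough to approximate $W(L)$ for a nonzero Laplacian $L$.

For an M-matrix $A$ and $s>0$, the resolvent $R(s)=(sI+A)^{-1}$ is nonnegative and nonincreasing in $s$ by Lemma~\ref{lem:inv}(c). For $0\le a<b$, and with $x_+=\max(x,0)$, define
\begin{equation}\label{eq:omega}
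\omega_{a,b}(s)=\frac{\sqrt{(s-a)_+}-\sqrt{(s-b)_+}}{\pi},\qquad
0\le\omega_{a,b}(s)\le\frac1\pi\min\Bigl(\sqrt s,\frac b{\sqrt s}\Bigr).
\end{equation}

\begin{lemma}\label{lem:int}
Let $A$ be an M-matrix, having property C if $a=0$. Then
\begin{equation}\label{eq:int}
\begin{split}
\int_0^\infty\omega_{a,b}(s)R(s)\,ds&=(A+bI)^{1/2}-(A+aI)^{1/2}\\
&=(b-a)\bigl((A+aI)^{1/2}+(A+bI)^{1/2}\bigr)^{-1}.
\end{split}
\end{equation}
If $A\neq0$ is a Laplacian, $W=W(A)$ and $b\ge t:=\tr A$, then
\begin{gather}
W=\frac1\pi\int_0^\infty\sqrt s\,\offdiag(R(s))\,ds,\qquad R(s)\preceq5s^{-3/2}W,\label{eq:W}\\
0\preceq W-\int_0^\infty\omega_{0,b}(s)R(s)\,ds\preceq\frac{40}\pi\sqrt{t/b}\;W.\label{eq:top}
\end{gather}
\end{lemma}
\begin{proof}
The first equality in \eqref{eq:int} is obtained by integrating, over $x\in(a,b)$, the standard formula $\frac12(A+xI)^{-1/2}=\frac1{2\pi}\int_x^\infty(s-x)^{-1/2}R(s)\,ds$, whose integrand is nonnegative. The second holds since the two square roots commute.

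Take $a=0$ and let $b\to\infty$. Then $\offdiag((A+bI)^{1/2})\to0$ and $\omega_{0,b}(s)$ increases to $\sqrt s/\pi$, which gives the formula for $W$. Restricting the integral to $(0,s)$ and using monotonicity, we get $\frac2{3\pi}s^{3/2}R(s)\preceq W$.

Finally, $R(s)=\sum_{p\ge0}(tI-A)^p/(s+t)^{p+1}$ with $tI-A\ge0$, and the term $p=0$ is diagonal. Hence, for $s\ge t$, we have $R(s)\preceq(2t/s)^2R(t)\preceq20\sqrt t\,s^{-2}W$. Since $\sqrt s/\pi-\omega_{0,b}(s)$ vanishes for $s\le b$ and lies between 0 and $\sqrt s/\pi$, integration gives \eqref{eq:top}.
\end{proof}

\section{The doubled U-based iteration}\label{sec:dbl}
Starting from $D_0=P_0=N$ and $S_0=0$, consider the iteration
\begin{equation}\label{eq:dbl}
\begin{aligned}
E_k&=(2I-D_k)^{-1}D_k,&\qquad D_{k+1}&=E_k^2,\\
S_{k+1}&=S_k+\tfrac12P_k,& P_{k+1}&=\tfrac12P_kE_k,
\end{aligned}
\end{equation}
and set $G_k=S_k+P_k$. If $D_k\ge0$ and $\rho(D_k)\le1$, then $E_k$ and $D_{k+1}$ have the same two properties. Thus all these matrices are well defined and nonnegative. We first relate them to \eqref{eq:ub}.

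\begin{theorem}\label{th:dbl}
Let $A=I-N$, with $N\ge0$ and $\rho(N)\le1$, have property C, and let $G=I-A^{1/2}$. Then the sequence \eqref{eq:ub} with $X_0=I$ is well defined, $G_k=X_{2^k}$ for $k\ge0$, and
\[
\lim_{m\to\infty}\|X_m-G\|^{1/m}=\lim_{k\to\infty}\|G_k-G\|^{1/2^k}=\varrho,\qquad
\varrho=\max_{\lambda\ne1}\Bigl|\frac\lambda{2-\lambda}\Bigr|<1,
\]
where $\lambda$ runs over the eigenvalues of $G$, and $\varrho=0$ if $G=I$.
\end{theorem}
\begin{proof}
Let $Z=A^{1/2}$ and $C=(I-Z)(I+Z)^{-1}=G(2I-G)^{-1}$. All the matrices below commute. The space is the direct sum of the kernel of $Z$, where $C=I$, and of the range of $Z$, where $Z$ is invertible and $C$ has spectral radius $\varrho<1$. We claim that
\begin{equation}\label{eq:err}
X_m=G+2ZC^m(I+C^m)^{-1}.
\end{equation}
The matrices defined by \eqref{eq:err} satisfy $X_0=I$ and
\begin{align*}
2I-X_m&=(I+Z)(I+C^{m+1})(I+C^m)^{-1},\\
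X_{m+1}&=(I-Z)(I+C^m)(I+C^{m+1})^{-1}.
\end{align*}
The first matrix is invertible and the product of the two is $I-Z^2=N$, which proves the claim. Gelfand's formula on the range of $Z$ now gives $\lim_m\|X_m-G\|^{1/m}=\varrho$.

Next we show by induction that, for $m=2^k$,
\begin{equation}\label{eq:ind}
D_k=4C^m(I+C^m)^{-2},\quad P_k(I-C^{2m})=4ZC^m,\quad S_k+\tfrac12P_k(I+C^m)=G.
\end{equation}
For $k=0$ this follows from $I+C=2(I+Z)^{-1}$ and $I-C=2Z(I+Z)^{-1}$. If \eqref{eq:ind} holds for $k$, then $E_k=2C^m(I+C^{2m})^{-1}$, so that $P_{k+1}(I+C^{2m})=P_kC^m$. These two identities give \eqref{eq:ind} for $k+1$. We conclude that $G_k-G=\frac12P_k(I-C^m)=2ZC^m(I+C^m)^{-1}$, that is, $G_k=X_m$.
\end{proof}

\begin{remark}\label{rem:newton}\rm
Under the hypotheses of \cite{fp}, $\varrho$ does not exceed any of the rates $\sigma$ given there. From \eqref{eq:ind} one finds that $I-S_k$ equals $Z(I+C^m)(I-C^m)^{-1}$ on the range of $Z$, while it equals $2^{-k}I$ on the kernel. This is the $k$th Newton iterate started from $I$, which unshifted CR computes up to a constant factor and a shift of the index \cite{uno}. The matrix $G_k=2S_{k+1}-S_k$ is the corresponding double Newton step, obtained here without subtractions.
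\end{remark}

Convergence in norm says little about the small entries of $G$. The next result controls the relative error of each entry at each step.

\begin{theorem}\label{th:cw}
Under the assumptions of Theorem~\ref{th:dbl}, let $\kappa=1+\sum_{\alpha\ne0}|\alpha|^{-1}$, where $\alpha$ runs over the eigenvalues of $A$ with multiplicity. Then
\[
|X_m-G|\le\frac{32}{\exp\bigl(m/(4\sqrt\kappa)\bigr)-1}\,G,\qquad m\ge1.
\]
In particular, $|G_k-G|\le\epsilon G$ as soon as $2^k\ge4\sqrt\kappa\,\log(1+32/\epsilon)$.
\end{theorem}
\begin{proof}
Consider the even, $\pi$-periodic, meromorphic function
\[
F(\theta)=\sin^2\theta\;N(I-\cos^2\theta\,N)^{-1}=I-A(\sin^2\theta\,I+\cos^2\theta\,A)^{-1}.
\]
It equals $I$ on the kernel of $Z$, so its singularities at the multiples of $\pi$ are removable. Moreover $F(\theta)\ge0$ for real $\theta$. We have $I-C^2=4Z(I+Z)^{-2}$ and
\[
(I-e^{2i\theta}C)(I-e^{-2i\theta}C)=4(\sin^2\theta\,I+\cos^2\theta\,A)(I+Z)^{-2}.
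\]
On the range of $Z$, the quotient of these two matrices is the Poisson kernel $\sum_{p\in\mathbb Z}C^{|p|}e^{2ip\theta}$. Therefore
\begin{equation}\label{eq:fourier}
F(\theta)=G-\sum_{p\ne0}ZC^{|p|}e^{2ip\theta},\qquad G=\frac2\pi\int_0^{\pi/2}F(\theta)\,d\theta.
\end{equation}

We now bound $F$ in a strip by its own values on the real axis. Set $w=1/(36\kappa)$, and define $y>0$ and $\theta_0\in(0,\pi/6)$ by $\sinh^2y=w$ and $\sin^2\theta_0=2w$. Let $\zeta=\theta+iy'$, with $0\le\theta\le\pi/2$ and $|y'|\le y$. Then
\[
|\sin\zeta|^2\le\sin^2\theta+w,\qquad\cos^2\theta\le|\cos\zeta|^2\le\cos^2\theta+w.
\]

If $\theta\ge\theta_0$, then $w\le\frac12\sin^2\theta$. Hence $|\sin\zeta|^2\le6\sin^2(\theta/2)$ and $|\cos\zeta|^2\le1-\frac12\sin^2\theta\le\cos^2(\theta/2)<1$. Comparing the Neumann series term by term, we find $|F(\zeta)|\le6F(\theta/2)$.

If $\theta\le\theta_0$, set $s=\tan^2\zeta$ and $r=\tan^2(\theta+2\theta_0)$. From $\tan2\theta_0\ge2\sin\theta_0$ and $\sin3\theta_0\le3\sin\theta_0$ we obtain
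\[
|s|\le\frac{3w}{1-2w}\le4w,\qquad 8w\le r\le\frac{18w}{1-18w}\le\frac1\kappa.
\]
Write $\det(sI+A)=s^\nu q(s)$, where $q(s)=\prod_{\alpha\ne0}(s+\alpha)$. Then
\[
F(\zeta)=Ns(sI+A)^{-1}=N\,\Pi(s)/q(s),\qquad\Pi(s)=s^{1-\nu}\adj(sI+A).
\]
By property C, $s(sI+A)^{-1}$ has no pole at 0, so $\Pi$ is a matrix polynomial. Its coefficients are nonnegative by Lemma~\ref{lem:inv}(b), whence $|\Pi(s)|\le\Pi(r)$. Furthermore, $|q(s)|\ge(1-\kappa|s|)|q(0)|\ge\frac89|q(0)|$ and $0<q(r)\le e^{\kappa r}|q(0)|\le e|q(0)|$. Since $9e/8<4$, we get $|F(\zeta)|\le4F(\theta+2\theta_0)$.

By symmetry and periodicity, $F$ has no poles in the strip $|\operatorname{Im}\zeta|\le y$, and
\[
\frac1\pi\int_0^\pi|F(\theta+iy)|\,d\theta\le\frac2\pi\Bigl(4\int_0^{\theta_0}F(\theta+2\theta_0)\,d\theta+6\int_{\theta_0}^{\pi/2}F(\theta/2)\,d\theta\Bigr)\le16\,G.
\]
For $p\ge1$ we have $-ZC^p=\frac1\pi\int_0^\pi F(\theta)e^{2ip\theta}d\theta$. Moving the path to $\operatorname{Im}\zeta=y$ yields $|ZC^p|\le16e^{-2py}G$. By \eqref{eq:err},
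\begin{equation}\label{eq:alias}
X_m-G=2\sum_{p\ge1}(-1)^{p-1}ZC^{pm},
\end{equation}
so that $|X_m-G|\le32G/(e^{2my}-1)$. It remains to observe that $y\ge\frac34\sqrt w=1/(8\sqrt\kappa)$.
\end{proof}

If $N$ is stochastic, then so are $D_k$ and $E_k$, and $(\offdiag(D_k),\ones,\ones)$ is a triplet of $2I-D_k$. This leads to Algorithm~\ref{alg:dbl}, where a step costs one GTH-like solve and two matrix products. The normalization of the rows has no effect in exact arithmetic; it is used in Section~\ref{sec:round}.

\begin{algorithm}[ht]
\textbf{Input:} The data of a Laplacian $A\ne0$; an integer $k\ge1$\;
\textbf{Output:} An approximation $\widetilde W$ to $W(A)$\;
$\chi=2\max_ia_{ii}$, \ $D=P=I-A/\chi$, \ $S=0$\;
\For{$j=0,\ldots,k-1$}{
divide each row of $D$ by its sum\;
solve $(2I-D)E=D$ by the GTH-like algorithm, with the triplet $(\offdiag(D),\ones,\ones)$\;
$S=S+\frac12P$, \ $P=\frac12PE$, \ $D=E^2$\;}
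$\widetilde W=\sqrt\chi\,\offdiag(S+P)$.
\caption{Doubled U-based iteration}\label{alg:dbl}
\end{algorithm}

\begin{corollary}\label{cor:dbl}
Let $A\ne0$ be an $n\times n$ M-matrix given by a triplet, and let $\kappa$ be the quantity of Theorem~\ref{th:cw} for $A/(2\max_ia_{ii})$. If $0<\epsilon<1$ and
\[
k\ge\tfrac12\log_2\kappa+\log_2\log(1+32/\epsilon)+2,
\]
then Algorithm~\ref{alg:dbl}, applied to the Laplacian \eqref{eq:embed}, provides $A^{1/2}$ and $A^{1/2}\bu$ with component-wise relative error at most $\epsilon$ in $O(kn^3)$ cancellation-free operations.
\end{corollary}

\section{The windowed algorithm}\label{sec:win}
We now remove the term $\log\kappa$. In this section, unless otherwise stated, $A\ne0$ is an $n\times n$ Laplacian, so that $n\ge2$. We fix $0<\epsilon\le\frac12$ and set
\[
W=W(A),\qquad K=(100\,n^5/\epsilon)^2,\qquad\xi=K^{-1/2}.
\]
The plan is to split the integral \eqref{eq:W} into pieces of the form \eqref{eq:int}, one for each \emph{window} $[a,b]$. Think of $-A$ as the generator of a Markov chain. Within a window, the states much faster than $b$ are eliminated, and those much slower than $a$ are kept only to first order. A square root is needed just for the remaining states, and we show that their number, summed over all the windows, is $O(n)$.

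\subsection{Ordering the states}
Set $A^{(1)}=A$ and $\bmu_1=\ones$. Given the Laplacian $A^{(\ell)}$, let $t_\ell=\tr A^{(\ell)}$. If $t_\ell=0$, we stop and set $\ell_*=\ell$; this happens for some $\ell\le n$. Otherwise, call the index $i$ \emph{eligible} if $\sum_{j\ne i}|a^{(\ell)}_{ji}|\le(1+\frac1n)a^{(\ell)}_{ii}$. Choose as pivot an eligible index with the largest diagonal entry. To simplify the notation, assume that $A$ has been permuted so that the pivot always comes first. We write
\begin{equation}\label{eq:elim}
\begin{gathered}
A^{(\ell)}=\begin{bmatrix}d_\ell&-{\bm r}^\top\\-{\bm c}&A'\end{bmatrix},\qquad
J_\ell=\begin{bmatrix}{\bm r}^\top/d_\ell\\I\end{bmatrix},\qquad
J'_\ell=\begin{bmatrix}{\bm c}/d_\ell&I\end{bmatrix},\\
A^{(\ell+1)}=A'-{\bm c}{\bm r}^\top/d_\ell,\qquad\bmu_{\ell+1}=J'_\ell\bmu_\ell.
\end{gathered}
\end{equation}
The matrix $A^{(\ell+1)}$ is a Laplacian, and its diagonal is computed from its off-diagonal entries. Clearly $t_{\ell+1}\le t_\ell$, $\bmu_\ell\ge\ones$ and $J_\ell\ones=\ones$.

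Let $H_\ell=J_1\cdots J_{\ell-1}$ and $V_\ell=J'_{\ell-1}\cdots J'_1$, and partition $A$ into $2\times2$ blocks with $A_{11}$ of size $\ell-1$. By the usual properties of Gaussian elimination, $A^{(\ell)}$ is the Schur complement of $A_{11}$, $\bmu_\ell=V_\ell\ones$, and
\begin{equation}\label{eq:HV}
H_\ell=\begin{bmatrix}-A_{11}^{-1}A_{12}\\I\end{bmatrix},\quad
V_\ell=\begin{bmatrix}-A_{21}A_{11}^{-1}&I\end{bmatrix},\quad
A_{11}^{-1}\oplus0=\sum_{k<\ell}\frac{H_k\be_1\be_1^\top V_k}{d_k}.
\end{equation}

\begin{lemma}\label{lem:piv}
\begin{itemize}
\item[(a)] For $\ell<\ell_*$ a pivot exists and $d_\ell\ge t_\ell/(n(n+1))$.
\item[(b)] For $1<\ell\le\ell_*$ we have $\tr A_{11}^{-1}\le3n^4/t_{\ell-1}$.
\item[(c)] If $\ell\le\ell'\le\ell_*$ and $x\ge2t_{\ell'}$, then at most $2(\ell'-\ell)$ diagonal entries of $A^{(\ell)}$ exceed $x$.
\end{itemize}
\end{lemma}
\begin{proof}
The moduli of the off-diagonal entries of $A^{(\ell)}$ add up to $t_\ell$. Hence the diagonal entries of the indices that are not eligible add up to at most $t_\ell/(1+\frac1n)$, and the others to at least $t_\ell/(n+1)$. This proves (a).

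Eligibility gives $\ones^\top J'_k\le(1+\frac1n)\ones^\top$, so $\ones^\top\bmu_k\le3n$. Since $H_k\be_1\le\ones$, the $k$th term of the sum in \eqref{eq:HV} has trace at most $\be_1^\top\bmu_k/d_k\le3n^2(n+1)/t_{\ell-1}$. There are at most $n-1$ terms, and (b) follows.

For (c), let $\mathcal F$ be the set of the $\ell'-\ell$ indices eliminated in passing from $A^{(\ell)}$ to $A^{(\ell')}$, and let $(h_{ji})=J_\ell\cdots J_{\ell'-1}$. For a surviving index $i$,
\[
t_{\ell'}\ge a^{(\ell')}_{ii}=a^{(\ell)}_{ii}-\sum_{j\in\mathcal F}|a^{(\ell)}_{ij}|\,h_{ji},\qquad\sum_{j\in\mathcal F}|a^{(\ell)}_{ij}|\le a^{(\ell)}_{ii}.
\]
Thus $a^{(\ell)}_{ii}>x$ forces $h_{ji}>\frac12$ for some $j\in\mathcal F$. The rows of $(h_{ji})$ are nonnegative and sum to 1, so each $j$ serves at most one $i$. At most $|\mathcal F|$ surviving indices are therefore to be counted, besides those of $\mathcal F$.
\end{proof}

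\subsection{The windows}
The first window has right endpoint $b=Kt_1$. Given $b>0$, the \emph{level} of the window is the least $\ell$ such that $t_\ell\le K^2b$. The left endpoint $a$ and the \emph{active} indices of $A^{(\ell)}$ are defined as follows:
\begin{itemize}
\item if $Kt_\ell\le b/K$, then $a=Kt_\ell$ and no index is active;
\item otherwise $a=b/K$, and $i$ is active if $a^{(\ell)}_{ii}>a/K$.
\end{itemize}
The other indices of $A^{(\ell)}$ are called \emph{passive}. If $a>0$, then $a$ is the right endpoint of the next window.

\begin{lemma}\label{lem:count}
There are at most $5n$ windows, and they cover $[0,Kt_1]$. If the $j$th window has $m_j$ active indices, then $\sum_jm_j\le10n$.
\end{lemma}
\begin{proof}
The levels are nondecreasing, and in each window $a\le\min(b/K,Kt_\ell)$. A window of level $\ell_*$ has $a=0$. After the first window of a level $\ell<\ell_*$, the other windows of that level have $t_\ell/K^2\le b\le Kt_\ell$, so there are at most four of them. This proves the first claim.

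Let $\ell_j$ be the level of the $j$th window, with $\ell_j=\ell_*$ beyond the last one. If the $j$th window $[a,b]$ has active indices, then $t_{\ell_{j+5}}\le K^2b/K^5=a/K^2$. Lemma~\ref{lem:piv}(c), with $x=a/K$, gives $m_j\le2(\ell_{j+5}-\ell_j)$, and the sum telescopes.
\end{proof}

Fix a window $[a,b]$ of level $\ell$, and set
\[
B=\diag(\bmu_\ell)^{-1}A^{(\ell)},\qquad H=H_\ell,\qquad V=\diag(\bmu_\ell)^{-1}V_\ell.
\]
By Lemma~\ref{lem:piv}(b) and $\bmu_\ell\ge\ones$, the following conditions hold. In each we have left a spare factor 2, for use in Section~\ref{sec:round}.
\begin{itemize}
\item[(i)] $\tr A_{11}^{-1}\le6n^4/(K^2b)$;
\item[(ii)] all the diagonal entries of $B$ are at most $2K^2b$;
\item[(iii)] the passive diagonal entries of $B$ are at most $2a/K$.
\end{itemize}
Listing the active indices first, write $B=\left[\begin{smallmatrix}M&-U_1\\-U_2&M'\end{smallmatrix}\right]$ and $R_M=R_M(s)=(sI+M)^{-1}$, where empty blocks are allowed. Define
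\begin{equation}\label{eq:Q}
Q(s)=\begin{bmatrix}R_M+s^{-1}R_MU_1U_2R_M&s^{-1}R_MU_1\\s^{-1}U_2R_M&s^{-1}I\end{bmatrix},\qquad
\Psi=\int_0^\infty\omega_{a,b}(s)Q(s)\,ds.
\end{equation}
The matrix $HQ(s)V$ need not be a good component-wise approximation of $R(s)$. The point of the next lemma is that the discrepancy is dominated by what other values of $s$ contribute to the same entry of $W$.

\begin{lemma}\label{lem:win}
If (i)--(iii) hold, then $\bigl|H\Psi V-\int_0^\infty\omega_{a,b}(s)R(s)\,ds\bigr|\preceq80\,\xi W$.
\end{lemma}
\begin{proof}
We compare $R(s)$ with $R_1(s)=H(sI+B)^{-1}V$, and the latter with $R_2(s)=HQ(s)V$.

\emph{The eliminated states.} Let $0<s\le Kb$ and $\Gamma(s)=(sI+A_{11})^{-1}$. By (i) and Lemma~\ref{lem:inv}(c), $\Gamma(s)\approx_\eta A_{11}^{-1}$ with $\eta=6n^4/K$; note that $2n\eta\le\xi$. Block inversion gives
\[
R(s)=\bigl(\Gamma(s)\oplus0\bigr)+H_\ell(s)\Sigma(s)^{-1}V_\ell(s),
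\]
where $H_\ell(s)$ and $V_\ell(s)$ are given by \eqref{eq:HV} with $\Gamma(s)$ in place of $A_{11}^{-1}$, and $\Sigma(s)=sI+A_{22}-A_{21}\Gamma(s)A_{12}$. From $V_\ell(s)(sI+A)=[\,0\ \ \Sigma(s)\,]$ we get $\Sigma(s)\ones=sV_\ell(s)\ones$. So the data of $\Sigma(s)$ approximate within $\eta$ those of $s\diag(\bmu_\ell)+A^{(\ell)}$.

If $\ell>1$, this matrix has size at most $n-1$, and Lemma~\ref{lem:inv}(a) yields $H_\ell(s)\Sigma(s)^{-1}V_\ell(s)\approx_\xi R_1(s)$. Moreover, $\Gamma(s)\le A_{11}^{-1}\le2\Gamma(Kb)$ and $\Gamma(Kb)\oplus0\le R(Kb)$. If $\ell=1$, then $R_1=R$. In both cases,
\begin{equation}\label{eq:fast}
R_1(s)\le2R(s),\quad|R(s)-R_1(s)|\le2\xi R(s)+2R(Kb),\qquad0<s\le Kb.
\end{equation}

\emph{The passive states.} Let $\Lambda$ be the diagonal part of $M'$. The matrices
\[
Y_1=\begin{bmatrix}R_MU_1\\I\end{bmatrix},\qquad Y_2=\begin{bmatrix}U_2R_M&I\end{bmatrix},\qquad\Delta=-\offdiag(M')+U_2R_MU_1
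\]
are nonnegative and nonincreasing in $s$. The Schur complement of $sI+M$ in $sI+B$ is $sI+\Lambda-\Delta$. It has positive row sums, so its inverse can be expanded in a Neumann series. We obtain $(sI+B)^{-1}=Q_0(s)+Q_1(s)$, with
\begin{align*}
Q_0(s)&=(R_M\oplus0)+Y_1(sI+\Lambda)^{-1}Y_2,\\
Q_1(s)&=\sum_{p\ge1}Y_1\bigl((sI+\Lambda)^{-1}\Delta\bigr)^p(sI+\Lambda)^{-1}Y_2,
\end{align*}
whereas $Q(s)=(R_M\oplus0)+s^{-1}Y_1Y_2$.

For $s>a$, condition (iii) gives $\Lambda\le(2s/K)I$. Hence $Q_0(s)\le Q(s)\le(1+2/K)Q_0(s)$ and $(sI+\Lambda)^{-1}\le\frac3K(\frac sKI+\Lambda)^{-1}$. Each term of $Q_1$ contains at least two factors $(sI+\Lambda)^{-1}$, so $Q_1(s)\le9K^{-2}Q_1(s/K)$. Consequently,
\begin{equation}\label{eq:slow}
R_2(s)\le2R_1(s),\quad|R_1(s)-R_2(s)|\le\frac2KR_1(s)+\frac9{K^2}R_1(s/K),\qquad s>a.
\end{equation}

\emph{Integration.} The weight $\omega_{a,b}$ vanishes for $s\le a$. For $a<s\le Kb$, \eqref{eq:fast} and \eqref{eq:slow} give
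\[
|R(s)-R_2(s)|\le3\xi R(s)+18K^{-2}R(s/K)+2R(Kb).
\]
For the first two terms we use $\omega_{a,b}\le\sqrt s/\pi$. By \eqref{eq:W}, their contributions off the diagonal are at most $3\xi W$ and $18K^{-2}K^{3/2}W=18\xi W$. From now on we use $\omega_{a,b}\le b/(\pi\sqrt s)$ and $R(s)\preceq5s^{-3/2}W$. The third term contributes at most $\frac4\pi b\sqrt{Kb}\,R(Kb)\preceq\frac{20}{\pi K}W\le\xi W$.

On $s>Kb$, the function $R$ contributes at most $\frac5{\pi K}W\le\xi W$ off the diagonal. As for $R_2$, let $\tau=2K^2b$. By (ii), the series $(sI+B)^{-1}=\sum_{p\ge0}(\tau I-B)^p/(s+\tau)^{p+1}$ has nonnegative terms. Therefore
\[
R_2(s)\le2R_1(s)\le2\,\frac{Kb+\tau}{s+\tau}R_1(Kb)\le\frac{8\tau}{s+\tau}R(Kb).
\]
Since $\int_0^\infty s^{-1/2}(s+\tau)^{-1}ds=\pi/\sqrt\tau$, the contribution of $R_2$ is at most $8b\sqrt\tau\,R(Kb)\preceq40\sqrt2\,\xi W\le57\xi W$. The five bounds add up to $80\xi W$.
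\end{proof}

\subsection{Assembling the square root}
It remains to evaluate $\Psi$. If no index is active, then $\Psi=(\sqrt b-\sqrt a)I$ by \eqref{eq:int}. If there are $m>0$ active indices, consider the $3m\times3m$ M-matrix
\begin{equation}\label{eq:T}
T=\begin{bmatrix}M&-\beta I&0\\0&0&-\gamma U_1U_2\\0&0&M\end{bmatrix},\qquad\beta=\frac a2,\quad\gamma=\frac a{2t_\ell^2}.
\end{equation}
The first block row of $(sI+T)^{-1}$ is $[\,R_M,\ \beta s^{-1}R_M,\ \beta\gamma s^{-1}R_MU_1U_2R_M\,]$. Let $[\,\Theta_1,\Theta_2,\Theta_3\,]$ be the first block row of
\[
\Theta=(b-a)\bigl((T+aI)^{1/2}+(T+bI)^{1/2}\bigr)^{-1}.
\]
Since $a>0$, we may apply \eqref{eq:int} to $T$, and we find
\begin{equation}\label{eq:Psi}
\Psi=\begin{bmatrix}\Theta_1+\Theta_3/(\beta\gamma)&\Theta_2U_1/\beta\\U_2\Theta_2/\beta&(\sqrt b-\sqrt a)I\end{bmatrix}.
\end{equation}
For $x\in\{a,b\}$, the row sums of the three block rows of $T+xI$ are
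\[
U_1\ones+(x-\beta)\ones,\qquad x\ones-\gamma U_1U_2\ones,\qquad U_1\ones+x\ones.
\]
Since $U_1U_2\ones\le t_\ell^2\ones$, they are positive and their computation is cancellation-free. Thus Corollary~\ref{cor:dbl} provides the data of the two square roots, and $\Theta$ follows from the GTH-like algorithm. The whole procedure is displayed in Algorithm~\ref{alg:win}.

\begin{algorithm}[ht]
\textbf{Input:} The data of an $n\times n$ Laplacian $A\ne0$; a tolerance $0<\epsilon\le\frac12$\;
\textbf{Output:} An approximation $\widetilde W$ to $W(A)$\;
$K=(100n^5/\epsilon)^2$; let $k$ be the least integer with $2^k\ge K^2$\;
perform the elimination \eqref{eq:elim}; set $\Omega_\ell=0$, of the size of $A^{(\ell)}$, for $\ell\le\ell_*$\;
\For{each window $[a,b]$, of level $\ell$}{
compute $\Psi$ by \eqref{eq:Psi}, using \eqref{eq:embed} and $k$ steps of Algorithm~\ref{alg:dbl} for each of the two square roots, if there are active indices\;
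restore the order of the indices and set $\Omega_\ell=\Omega_\ell+\Psi\diag(\bmu_\ell)^{-1}$\;}
\For{$\ell=\ell_*-1,\ldots,1$}{$\Omega_\ell=\Omega_\ell+J_\ell\Omega_{\ell+1}J'_\ell$\;}
$\widetilde W=\offdiag(\Omega_1)$.
\caption{Windowed algorithm}\label{alg:win}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $A$ be an $n\times n$ M-matrix given by a triplet $(-\offdiag(A),\bu,\bv)$, and let $0<\epsilon\le\frac12$. Then a matrix $Y$ such that
\[
|Y-A^{1/2}|\le\epsilon\,|A^{1/2}|
\]
can be computed, together with a triplet of $Y$, in $O(n^3\log(n/\epsilon))$ cancellation-free operations. The implied constant is absolute.
\end{theorem}
\begin{proof}
By Section~\ref{sec:red}, we may assume that $A\ne0$ is a Laplacian, and it is enough to show that Algorithm~\ref{alg:win} gives $|\widetilde W-W|\le\epsilon W$ at the stated cost. At the end of the algorithm, $\Omega_1$ is the sum of the matrices $H\Psi V$ over all the windows. The weights $\omega_{a,b}$ add up to $\omega_{0,Kt_1}$. If the matrices $\Psi$ were exact, then by \eqref{eq:top} and Lemmas~\ref{lem:count} and~\ref{lem:win} the relative error would be at most $(400n+13)\xi\le\epsilon/3$.

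Now consider a window with active indices, so that $b=Ka$. For $x\in\{a,b\}$, the eigenvalues of $T+xI$ have real part at least $a$, and its diagonal entries are at most $2K^2b+b\le3K^3a$. Corollary~\ref{cor:dbl} thus applies with $\kappa\le1+18nK^3$. For $\delta=\epsilon/(48n)$ we have $\log(1+32/\delta)\le8n/\epsilon$, whence
\[
4\sqrt\kappa\,\log(1+32/\delta)\le140\,n^{3/2}K^{3/2}/\epsilon\le K^2\le2^k.
\]
So the data of both square roots, and of their sum, are obtained with relative error at most $\delta$, hence within $2\delta$. By Lemma~\ref{lem:inv}(a), $\Theta$ and $\Psi$ are obtained within $12n\delta=\epsilon/4$. All the subsequent operations are sums and products of nonnegative matrices. Therefore
\[
(1-\epsilon)W\le e^{-\epsilon/4}(1-\epsilon/3)W\le\widetilde W\le e^{\epsilon/4}(1+\epsilon/3)W\le(1+\epsilon)W.
\]

Concerning the cost, each step of the elimination and of the last loop takes $O(n^2)$ operations. A window with $m_j\le n$ active indices takes $O(n^2+m_j^2n+km_j^3)$ operations. By Lemma~\ref{lem:count} the total is $O(kn^3)$, and $k=O(\log(n/\epsilon))$.
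\end{proof}

\begin{remark}\rm
The matrix $A$ may be reducible and its kernel may have any dimension. The Frobenius normal form and the Sylvester equations used in \cite[Section 7.1]{fp} for this case are not needed.
\end{remark}

\section{On the accumulation of rounding errors}\label{sec:round}
We adopt the standard model, in which each operation is performed with relative error at most $\epsm$ and neither underflow nor overflow occurs. The absence of cancellation alone is not enough, since Lemma~\ref{lem:inv}(a) would let the errors grow by a factor of order $n$ at every step. As in O'Cinneide's analysis of the GTH algorithm \cite{oc}, we estimate instead the effect of each local error directly on the final result.

\begin{theorem}\label{th:round}
There is an absolute constant $c$ such that the following holds, in the standard model, for every $n\times n$ Laplacian $A\ne0$.
\begin{itemize}
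\item[(a)] If $ckn^4\epsm\le1$, then the computed output of Algorithm~\ref{alg:dbl} approximates within $ckn^4\epsm$ the exact output for the same value of $\chi$.
\item[(b)] If $\eta:=cn^5\log(n/\epsilon)\,\epsm\le1$, then the computed output of Algorithm~\ref{alg:win} approximates $W(A)$ with component-wise relative error at most $\epsilon+\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
We first recall why the GTH-like algorithm gives the solution within $O(n^3\epsm)$; see also \cite{axy2}. An elimination step gives the data and the right-hand side of the reduced system within $O(n\epsm)$. By Lemma~\ref{lem:inv}(a), the solution of that system changes within $O(n^2\epsm)$. A step of back substitution adds $O(n\epsm)$, and the bound follows by induction on the size.

(a) For a stochastic matrix $D$, define $\Phi_0(D)=I$ and
\[
\Phi_{r+1}(D)=\tfrac12\bigl(I+E\,\Phi_r(E^2)\bigr),\qquad E=(2I-D)^{-1}D.
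\]
By \eqref{eq:dbl}, $S_j+P_j\Phi_{r-j}(D_j)$ does not depend on $j$, so that $N\Phi_r(N)=G_r$. On the other hand, \eqref{eq:fourier} and \eqref{eq:alias} show that $X_m=\frac1m\sum_{i=1}^mF(\theta_i)$, where $\theta_i=(2i-1)\pi/(2m)$. Apply both identities to scalars $N\in(0,1)$, with $m=2^r$, and divide by $N$. We get an identity between rational functions, and hence
\[
\Phi_r(D)=\frac1m\sum_{i=1}^m\sin^2\theta_i\,(I-\cos^2\theta_i\,D)^{-1}.
\]
The row sums of $I-\cos^2\theta_i\,D$ do not depend on the stochastic matrix $D$. So, by Lemma~\ref{lem:inv}(a), for stochastic $D,D'$ and \emph{every} $r$,
\begin{equation}\label{eq:Phi}
D'\approx_\delta D\quad\Longrightarrow\quad\Phi_r(D')\approx_{2n\delta}\Phi_r(D).
\end{equation}

Denote computed quantities by a hat. Let $\widetilde D_j$ be the stochastic matrix obtained by normalizing exactly the rows of the computed $D$ that enters step $j$, and let $\widetilde E_j=(2I-\widetilde D_j)^{-1}\widetilde D_j$. The computed normalization approximates $\widetilde D_j$ within $O(n\epsm)$. Hence $\widehat E_j$ approximates $\widetilde E_j$ within $O(n^3\epsm)$, and $\widetilde D_{j+1}$ approximates the stochastic matrix $\widetilde E_j^2$ within $O(n^3\epsm)$. Set $\mathcal G_j=\widehat S_j+\widehat P_j\Phi_{k-j}(\widetilde D_j)$. For $j<k$,
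\[
\mathcal G_j=\bigl(\widehat S_j+\tfrac12\widehat P_j\bigr)+\bigl(\tfrac12\widehat P_j\widetilde E_j\bigr)\Phi_{k-j-1}(\widetilde E_j^2),
\]
so, by \eqref{eq:Phi}, $\mathcal G_{j+1}$ approximates $\mathcal G_j$ within $O(n^4\epsm)$. Likewise, $\mathcal G_0$ approximates $G_k$ within $O(n^4\epsm)$, and this remains true if the data of $A$ are known only within $O(n^3\epsm)$. Since $\mathcal G_k=\widehat S_k+\widehat P_k$, part (a) follows.

(b) Regard as given the pivot order, the levels, the active indices and the numbers $a,b,\beta,\gamma,\chi$ produced by the floating point run. Let $\overline W$ be the output of exact arithmetic with these choices.

A step of \eqref{eq:elim} perturbs the data of $A^{(\ell+1)}$ and the vector $\bmu_{\ell+1}$ within $O(n\epsm)$. The data of any later Schur complement, and any later vector $\bmu$, are sums of products of at most two of these quantities and at most one entry of the inverse of a leading block of $A^{(\ell+1)}$. The data of that block are sums of data of $A^{(\ell+1)}$. By Lemma~\ref{lem:inv}(a), the effect of one step on all the later ones is therefore $O(n^2\epsm)$. It follows that the data of $A^{(\ell)}$, as well as $\bmu_\ell$, $t_\ell$, $J_\ell$ and $J'_\ell$, are computed within $O(n^3\epsm)$.

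In particular, the tests that define the pivots and the windows hold for the exact quantities up to factors $1+O(n^3\epsm)$. The proof of Lemma~\ref{lem:piv}(a),(b) then gives the same bounds up to factors $1+O(n^4\epsm)$. For $c$ large enough, conditions (i)--(iii) are still satisfied. There are still at most five windows for each level, and they cover an interval $[0,Kt_1(1+O(n\epsm))]$. The accuracy estimates in the proof of Theorem~\ref{th:main} have room for these factors, so that $|\overline W-W|\le\epsilon W$.

Finally, the data of $T+xI$ are computed within $O(n^3\epsm)$. By the proof of (a), the rounding errors in the data of the two square roots are within $O(kn^4\epsm)$. By Lemma~\ref{lem:inv}(a), those in $\Theta$ and $\Psi$ are within $O(kn^5\epsm)$. The last loop adds $O(n^4\epsm)$. Thus the computed output approximates $\overline W$ within $O(kn^5\epsm)$, where $k=O(\log(n/\epsilon))$.
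\end{proof}

For a general triplet, the data of the Laplacian \eqref{eq:embed} are formed within $O(\epsm)$. By \eqref{eq:W} and Lemma~\ref{lem:inv}(a), this changes $W(L)$ within $O(n\epsm)$, so the bound in (b) extends to all the entries of $A^{1/2}$.

\section{An example}\label{sec:ex}
We show that the dependence on the spectrum, which Theorem~\ref{th:main} removes, is really present in the iterations. For $0<\delta<1$, the Laplacian
\[
A=\frac12\begin{bmatrix}1&-1&0\\-1&1&0\\0&0&0\end{bmatrix}+\frac\delta6\begin{bmatrix}1&1&-2\\1&1&-2\\-2&-2&4\end{bmatrix}
\]
is symmetric and irreducible, with eigenvalues $0,\delta,1$, and satisfies all the hypotheses of \cite{fp}. The $(1,3)$ entry of $f(A)$ is $(f(0)-f(\delta))/3$, so that $g_{13}=\sqrt\delta/3$.

With $X_0=I$, both fixed-point iterations give $(X_m)_{13}=y_m/3$, where $y_0=0$. The recurrence is $y_{m+1}=y_m+\frac12(\delta-y_m^2)$ for the natural iteration, and $y_{m+1}=(y_m+\delta)/(1+y_m)$ for the U-based one. In both cases $y_m\le m\delta$, that is,
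\[
(X_m)_{13}\le m\sqrt\delta\;g_{13}.
\]
A relative error of $\frac12$ thus requires $m\ge1/(2\sqrt\delta)$. Since $\kappa=2+1/\delta$, the factor $\sqrt\kappa$ in Theorem~\ref{th:cw} cannot be replaced by a function of $\kappa$ of smaller order. Since $S_k\le G_k=X_{2^k}$, the iteration \eqref{eq:dbl} and the Newton iteration of Remark~\ref{rem:newton} need at least $\frac12\log_2(1/\delta)-1$ steps.

For instance, if $\delta=10^{-12}$, the fixed-point iterations need at least $5\cdot10^5$ steps to reach relative error $\frac12$. By Theorem~\ref{th:cw}, 28 steps of \eqref{eq:dbl} give relative error below $10^{-16}$ in exact arithmetic. The number of operations of Algorithm~\ref{alg:win} stays bounded as $\delta\to0$.

\section{Conclusions}\label{sec:concl}
For every M-matrix with property C, the U-based iteration started from the identity can be doubled while keeping all the matrices nonnegative, and the component-wise relative error of the resulting quadratically convergent sequence has an explicit bound. For M-matrices given by a triplet, combining this iteration with a separation of scales yields the square root to component-wise relative accuracy $\epsilon$ in $O(n^3\log(n/\epsilon))$ cancellation-free operations. Neither this cost nor the bound on the rounding errors depends on the entries of the matrix.

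Our results are theoretical, and we report no numerical experiments. The constant $K$ and the powers of $n$ in Theorem~\ref{th:round} have not been optimized. We expect Algorithm~\ref{alg:dbl} to be the faster of the two methods unless $\kappa$ is extremely large.

\end{document}
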